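\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\ARL}{\mathsf{ARL}}
\newcommand{\Rate}{\mathsf{R}}
\newcommand{\Class}{\textsc{[Class($B$)]}}
\newcommand{\Mem}{\textsc{[Mem]}}
\newcommand{\Orbit}{\textsc{[Orbit($H$)]}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{High-Dimensional Sequential Change Detection\\ Reduces to Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fundamental limits of detecting a change in the mean and covariance of a $p$-dimensional normal sequence when the detector can store only $n=O(p)$ observations. Malinas, Song, Robinson and Hero expressed the delay of a plug-in CuSum procedure through its normalized Kullback-Leibler estimation loss, and minimized this loss over shrinkage estimators. We prove the converse. Consider any detector that retains $n$ observations of its own choosing and $o(p^2)$ further bits, with unlimited computation. We show that a plug-in CuSum procedure with window $n+o(p)$ matches it to first order, simultaneously at every post-change parameter. The parameter set may have arbitrary structure, subject to bounds on the mean and the spectrum. When the eigenvectors are unknown, this gives the exact asymptotic minimax delay, and shows that optimal nonlinear shrinkage is optimal among all such detectors. We also treat unlimited memory. If the logarithm $b$ of the average run length is at least of order $p^2$, then every stopping time is matched at every parameter by a plug-in procedure to within $C\log b$ observations, where $C$ does not depend on the dimension.
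\end{abstract}

\section{Introduction}
A monitor receives independent vectors $x_1,x_2,\ldots\in\RR^p$ whose law switches after an unknown time $\nu\in\{0,1,\ldots,\infty\}$:
\begin{equation}\label{eq:data}
x_t\sim\begin{cases}\mathcal N(0,I),&t\le\nu,\\ \mathcal N(\mu,\Sigma),&t>\nu.\end{cases}
\end{equation}
The parameter $\theta=(\mu,\Sigma)$ is unknown and belongs to a set $\Theta$. This set may encode sparsity, bandedness, a factor model, a prescribed spectrum, or no structure at all. The task of quickest change detection (QCD) is to raise an alarm soon after $\nu$, while keeping the mean time to a false alarm above $e^b$.

Malinas, Song, Robinson and Hero \cite{malinas} analyzed \eqref{eq:data} when $\theta$ is estimated from a sliding window of $n\asymp p$ observations and the estimate is inserted into the CuSum recursion. They obtained the asymptotic delay
\begin{equation}\label{eq:source}
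\frac{b}{p\,(D_\infty-\mathcal D_\infty)}.
\end{equation}
Here $D_\infty$ is the normalized high-dimensional Kullback-Leibler divergence (NHDKL) from the post-change law to the pre-change law, and $\mathcal D_\infty$ is the NHDKL from the post-change law to its estimate. They then minimized $\mathcal D_\infty$ over shrinkage estimators.

This leaves open whether \eqref{eq:source} describes the detection problem or only one family of procedures. A detector with the same storage need not use shrinkage, a normal likelihood, or a cumulative sum. It could keep the most informative observations in place of the most recent ones. It could also accumulate side statistics over a stream much longer than the window.

We show that none of these options improves on a plug-in procedure with a suitable covariance estimator. There are three results.
\begin{enumerate}
\item Window-limited plug-in CuSum procedures form an asymptotically complete class among detectors that store $n$ observations and $o(p^2)$ bits (Theorem~\ref{thm:main}). For every $\Theta$, the best attainable delays are therefore determined by an estimation problem under NHDKL loss.
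\item When the eigenvectors of $\Sigma$ are unknown, the minimax delay over all these detectors is \eqref{eq:source} evaluated at the Ledoit-P\'ech\'e shrinkage function (Theorem~\ref{thm:orbit}). An explicit procedure attains it without knowing the spectrum.
\item Without a memory limit, plug-in procedures form a complete class among all stopping times, up to an additive $O(\log b)$ observations (Theorem~\ref{thm:free}).
\end{enumerate}
All proofs are in the appendices.

\section{Non-Bayesian Quickest Change Detection with Limited Memory}
We use the criteria of Lorden \cite{lorden}. For a stopping time $\tau\ge1$, let
\[
\WADD_\theta(\tau)=\sup_{\nu\ge0}\operatorname{ess\,sup}\E_{\nu,\theta}\big[(\tau-\nu)^+\mid x_1,\ldots,x_\nu\big],\qquad \ARL(\tau)=\E_\infty[\tau].
\]
We write $\PP_\theta,\E_\theta$ when $\nu=0$. Let $f(\cdot;\mu,\Sigma)=f_\theta$ be the normal density, let $f_0=f(\cdot;0,I)$, and put
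\[
D(\theta)=D(f_\theta\Vert f_0)=\tfrac12\big[\|\mu\|^2+\tr\Sigma-\log\det\Sigma-p\big].
\]
For a stopping time with $\ARL(\tau)\ge e^b$, we define the \emph{detection rate}
\[
\Rate_\theta(\tau)=\frac{b}{p\,\WADD_\theta(\tau)},
\]
which is the reciprocal of the objective in \cite{malinas}. If $\theta$ is known, the CuSum procedure \cite{page} is optimal \cite{moustakides}, and its rate tends to $D(\theta)/p$ as $b\to\infty$.

\begin{definition}[Memory-limited detector]
A stopping time belongs to $\mathcal C(n,S)$ if it can be implemented as follows. After time $t$ the detector holds an index set $J_t\subset\{1,\ldots,t\}$ with $|J_t|\le n$, the observations $x_{J_t}=(x_j)_{j\in J_t}$, and a word $M_t\in\{0,1\}^S$. The word $M_0$ is fixed. The decision to stop at time $t$, the set $J_t\subset J_{t-1}\cup\{t\}$ and the word $M_t$ are arbitrary measurable functions of $(t,J_{t-1},x_{J_{t-1}},M_{t-1},x_t)$.
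\end{definition}

Observations are stored with infinite precision, and the clock and all computation are free. We take $n\ge1$ throughout. Testing with finite memory goes back to Hellman and Cover \cite{hellman}. In high dimension, Dagan and Shamir \cite{dagan} proved memory-sample tradeoffs for finding a correlated pair of coordinates. Their bounds concern orders of magnitude, whereas a converse to \eqref{eq:source} requires the exact constant.

\section{Plug-In QCD and Its Large-Sample Theory}
We make one standing assumption. The asymptotic model of \cite{malinas} satisfies it for a suitable $B\ge1$.
\begin{itemize}
\item[] \Class\ The set $\Theta$ is compact, and every $\theta\in\Theta$ satisfies $\|\mu\|^2\le Bp$ and $B^{-1}I\preceq\Sigma\preceq BI$.
\end{itemize}
Let $\bar x_j$ be the mean of $x_1,\ldots,x_j$. Under $\PP_\theta$, the Helmert residuals
\[
y_j=\sqrt{j/(j+1)}\,(x_{j+1}-\bar x_j),\qquad j\ge1,
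\]
are i.i.d.\ $\mathcal N(0,\Sigma)$.

\begin{definition}[Plug-in score]
A covariance estimator with window $m$ is a measurable function $\hat\Sigma$ of $y_1,\ldots,y_{m-1}$ with $B^{-1}I\preceq\hat\Sigma\preceq BI$. Its score is
\[
\xi(x_{m+1};x_1,\ldots,x_m)=\log\frac{f\big(x_{m+1};\bar x_m,(1+m^{-1})\hat\Sigma\big)}{f_0(x_{m+1})}
=\log\frac{f(y_m;0,\hat\Sigma)}{f_0(x_{m+1})}-\frac p2\log(1+m^{-1}).
\]
For a prior $\pi$ on $\Theta$, the posterior mean estimator is $\hat\Sigma^\pi_m=\E_\pi[\Sigma\mid y_1,\ldots,y_{m-1}]$. Its score is denoted by $\xi^\pi$.
\end{definition}

Let $\mathfrak L(\hat\Sigma,\Sigma)=p^{-1}[\tr(\Sigma\hat\Sigma^{-1})-\log\det(\Sigma\hat\Sigma^{-1})]-1$ be the inverse Stein loss. The \emph{drift} of the score is
\begin{equation}\label{eq:drift}
\Delta_\theta(\hat\Sigma)=\E_\theta\,\xi=D(\theta)-\frac p2\,\E_\theta\mathfrak L(\hat\Sigma,\Sigma)-\frac p2\log(1+m^{-1}).
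\end{equation}
Thus $\Delta_\theta/p$ is the finite-sample form of $D_\infty-\mathcal D_\infty$. The posterior mean maximizes the $\pi$-average of \eqref{eq:drift} over estimators, and the maximum is
\begin{equation}\label{eq:bayes}
\bar\Delta_m(\pi)=\E_\pi\Big[D(\theta)+\tfrac12\log\det\Sigma-\tfrac12\log\det\hat\Sigma^\pi_m\Big]-\frac p2\log(1+m^{-1}).
\end{equation}

The window-limited CuSum procedure (WLCuSum) of Xie, Moustakides and Xie \cite{xie} takes the form
\begin{equation}\label{eq:wl}
Y_m=0,\qquad Y_t=\big(Y_{t-1}+\lfloor\xi(x_t;x_{t-m},\ldots,x_{t-1})\rfloor\big)^+,\qquad \hat\tau=\inf\{t>m:Y_t\ge b\}.
\end{equation}
We round the score so that $\hat\tau\in\mathcal C(m,\lceil\log_2(b+1)\rceil)$. The rounding and the factor $1+m^{-1}$ change the drift by only $O(1+p/m)$.

For fixed $p$, WLCuSum with a suitably growing window is first-order optimal \cite{xie}. Plug-in rules that keep one estimate for each candidate change point have second-order guarantees \cite{lordenpollak,cao}. Later work introduced James-Stein estimates of the mean \cite{halmejs}, full predictive densities \cite{halme}, and spectral statistics for high-dimensional covariance changes \cite{bao}. Huang, Lee and Xie \cite{huang} prove first-order optimality of plug-in and predictive rules whenever the prediction regret is negligible relative to the Kullback-Leibler information. In the optimality results among these works, the leading term of the delay is that of a detector which knows $\theta$. When $n\asymp p$, the loss in \eqref{eq:drift} can be of the same order as $D(\theta)$, so a different lower bound is needed.

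\section{High-Dimensional Asymptotic Limits of QCD}
We consider a sequence of problems indexed by $p\to\infty$, with $B$ fixed. The quantities $\Theta,n,S,b$ depend on $p$.
\begin{itemize}
\item[] \Mem\ $n=O(p)$, $S=o(p^2)$, $b/p^2\to\infty$ and $\log b=o(p)$.
\end{itemize}
For $n\asymp p$, the condition $b/p^2\to\infty$ is the condition $n=o(\sqrt b)$ of \cite{malinas}.

\subsection{A Complete Class of Memory-Limited Procedures}
\begin{theorem}\label{thm:main}
Assume \Class\ and \Mem.
\begin{enumerate}
\item There is a window length $m=n+o(p)$ with the following property. For every $\tau\in\mathcal C(n,S)$ with $\ARL(\tau)\ge e^b$, there is a prior $\pi$ on $\Theta$ such that
\[
\Rate_\theta(\tau)\le p^{-1}\Delta_\theta(\hat\Sigma^\pi_m)+o(1)\qquad\text{for all }\theta\in\Theta.
\]
\item For every estimator $\hat\Sigma$ with window $m=O(p)$, the procedure \eqref{eq:wl} satisfies $\ARL(\hat\tau)\ge e^b$ and
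\[
\Rate_\theta(\hat\tau)\ge p^{-1}\Delta_\theta(\hat\Sigma)-o(1)\qquad\text{for all }\theta\in\Theta.
\]
\end{enumerate}
The $o(1)$ terms are uniform in $\tau$, $\hat\Sigma$, $\theta$ and $\Theta$.
\end{theorem}

Together, the two parts give a single WLCuSum procedure with $\Rate_\theta(\hat\tau)\ge\Rate_\theta(\tau)-o(1)$ at every $\theta$. Because the comparison is pointwise, any adaptivity of $\tau$ to subclasses of $\Theta$ is inherited by $\hat\tau$.

The theorem also determines the minimax rate in terms of an estimation problem. Let
\[
\Rate^*(n,S)=\sup_{\substack{\tau\in\mathcal C(n,S)\\ \ARL(\tau)\ge e^b}}\ \inf_{\theta\in\Theta}\Rate_\theta(\tau),\qquad
V_m=\sup_{\hat\Sigma}\ \inf_{\theta\in\Theta}p^{-1}\Delta_\theta(\hat\Sigma),
\]
where $\hat\Sigma$ ranges over estimators with window $m$. If $S\ge\log_2(b+1)$, then
\begin{equation}\label{eq:minimax}
V_n-o(1)\le\Rate^*(n,S)\le V_{n+o(p)}+o(1).
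\end{equation}
The upper bound does not need the condition on $S$.

\begin{remark}
In part 1, the assumption $\log b=o(p)$ only limits the information carried by the choice of $J_t$. It can be dropped for detectors that retain the latest $n$ observations.
\end{remark}

\subsection{The Optimal Delay and an Optimal Procedure}
We now take the spectral model of \cite{malinas}, with unknown orientation.
\begin{itemize}
\item[] \Orbit\ $\Theta=\{(O\mu_p,O\Sigma_pO^\top):O\text{ orthogonal}\}$. The empirical spectral distribution of $\Sigma_p$ converges weakly to $H$, and $p^{-1}D(\mu_p,\Sigma_p)\to D_\infty$.
\end{itemize}
For $\gamma\in(0,\infty)\setminus\{1\}$, let $G$ be the limiting spectral distribution of the sample covariance matrix when $p/n\to\gamma$ \cite{mp}. Let $\underline G=(1-\gamma)\one_{[0,\infty)}+\gamma G$. Write $\check m_G$ and $\check m_{\underline G}$ for the real-line limits of their Stieltjes transforms \cite{sc}. The Ledoit-P\'ech\'e shrinkage function \cite{lp} is
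\[
\delta^*(\lambda)=\frac{\lambda}{|1-\gamma-\gamma\lambda\,\check m_G(\lambda)|^2}\quad(\lambda>0),\qquad
\delta^*(0)=\frac1{(\gamma-1)\,\check m_{\underline G}(0)}\quad(\gamma>1).
\]
The following estimator is a clipped version of those in \cite{abadir,lam}.

\begin{definition}[Split-sample shrinkage]\label{def:split}
Given a window of length $n$, let $h=\lfloor\sqrt n\rfloor$ and $r=n-1-h$. Let $u_1,\ldots,u_p$ be an orthonormal eigenbasis of $\sum_{j\le r}y_jy_j^\top$. Let $\hat d_i$ be the value of $h^{-1}\sum_{j=r+1}^{n-1}(u_i^\top y_j)^2$ clipped to $[B^{-1},B]$. Set $\hat\Sigma=\sum_i\hat d_iu_iu_i^\top$.
\end{definition}

\begin{theorem}\label{thm:orbit}
Assume \Class, \Mem\ and \Orbit.
\begin{enumerate}
\item If $p/n\to\gamma\in(0,\infty)\setminus\{1\}$ and $S\ge\log_2(b+1)$, then
\[
\lim_{p\to\infty}\Rate^*(n,S)=D_\infty-\mathcal D^*_\infty,\qquad
\mathcal D^*_\infty=\frac12\Big[\int\log\delta^*\dd G-\int\log t\dd H(t)\Big].
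\]
WLCuSum with split-sample shrinkage attains this limit.
\item If $n=o(p)$, then
\[
\limsup_{p\to\infty}\Rate^*(n,S)\le D_\infty-\frac12\Big[\log\int t\dd H(t)-\int\log t\dd H(t)\Big].
\]
\end{enumerate}
\end{theorem}

The number $\mathcal D^*_\infty$ is half the smallest limiting inverse Stein loss of a shrinkage estimator. It is the NHDKL that \cite{malinas} targets with the Ledoit-Wolf estimator \cite{lw}. Part 1 thus extends optimality from shrinkage plug-in rules to all of $\mathcal C(n,S)$. The attaining procedure needs only $B$ and one eigendecomposition per step, while its competitors may know $\mu_p$ and $\Sigma_p$.

Part 2 gives a memory barrier. Suppose that $\mu_p=0$, $\int t\dd H=1$, and $H$ is not a point mass. Then $D_\infty>0$, but the bound in part 2 is zero. Hence no detector with $o(p)$ observations and $o(p^2)$ bits has worst-case delay within a constant factor of the known-parameter delay.

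\subsection{A Complete Class without Memory Limits}
With unlimited memory, a much finer comparison is possible. For a prior $\pi$, let
\[
\hat\ell^\pi(x_1,\ldots,x_j)=\sum_{i=1}^{j-1}\xi^\pi(x_{i+1};x_1,\ldots,x_i).
\]
As in \cite{lordenpollak}, we run one such sum from each candidate change point:
\[
\tau^\pi_N=\inf\Big\{t\ge1:\max_{(t-N)^+\le s<t}\hat\ell^\pi(x_{s+1},\ldots,x_t)\ge b\Big\}.
\]

\begin{theorem}\label{thm:free}
Fix $B\ge1$ and $D_0,\beta>0$. There are constants $C$ and $p_0$, depending only on these three numbers, such that the following holds. Let $p\ge p_0$ and $b\ge\beta p^2$. Assume \Class, and that $D(\theta)\ge D_0p$ on $\Theta$. Then for every stopping time $\tau$ with $\ARL(\tau)\ge e^b$, there are a prior $\pi$ on $\Theta$ and an integer $N\le Cb/p$ such that $\ARL(\tau_N^\pi)\ge e^b$ and
\[
\WADD_\theta(\tau^\pi_N)\le\WADD_\theta(\tau)+C\log b\qquad\text{for all }\theta\in\Theta.
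\]
\end{theorem}

The delays here are of order at least $b/p$. The range includes $b\asymp p^2$, where the alarm comes after $O(p)$ observations, so that an unstructured $\Sigma$ is never estimated consistently. For comparison, the classical second-order cost of an unknown parameter is $\dim(\Theta)\log b/(2D(\theta))$. For an unstructured covariance this is of order $p\log b$, which exceeds the gap in Theorem~\ref{thm:free} by a factor of order $p$.

\section{Conclusion}
The NHDKL delay formula of \cite{malinas} is a limit on all detectors with comparable storage. With or without a memory constraint, and for any bounded parameter set, the sample mean and a posterior mean covariance suffice for near-optimal detection in the regimes above. The priors in Theorems~\ref{thm:main} and~\ref{thm:free} come from a minimax inequality, and we do not claim that they can be computed efficiently for a general $\Theta$. The exact tradeoff when the number of additional bits is of order $p^2$ is not determined here.

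\appendices
\section{Preliminaries}
Constants $C,c>0$ may change from line to line. They depend only on $B$ unless stated otherwise. Under \Class\ we have $D(\theta)\le Cp$. We use four published inequalities.
\begin{itemize}
\item \emph{HSI inequality} \cite[Thm.~2.2]{lnp}. Let $z\in\RR^p$ be centered with smooth density $g$. Suppose that the matrix $\Gamma(z)$ is a Stein kernel, that is, $\E[z^\top\nabla\phi(z)]=\E\tr[\Gamma(z)\nabla^2\phi(z)]$ for all smooth test functions $\phi$. Put $s=\E\|\Gamma(z)-I\|_F^2$ and $\mathcal I=\E\|\nabla\log(g/f_0)(z)\|^2$. Then $D(g\Vert f_0)\le\frac s2\log(1+\mathcal I/s)$.
\item \emph{Fan's inequality} \cite{fan}. Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\varphi:X\times X\to\RR$ be lower semicontinuous in its first argument and concave in its second. Then some $\pi\in X$ satisfies $\sup_\rho\varphi(\pi,\rho)\le\sup_\rho\varphi(\rho,\rho)$.
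\item \emph{Maurey-Pisier inequality} \cite{pisier}. If $F$ is a smooth integrable function of a standard normal vector, then $\E e^{F-\E F}\le\E e^{2\|\nabla F\|^2}$.
\item \emph{Kingman's bound} \cite{kingman}. If a random walk starts at $0$ and has i.i.d.\ steps of mean $-a<0$ and variance $v$, then its supremum has mean at most $v/(2a)$.
\end{itemize}
We apply Fan's inequality to the set of priors on $\Theta$ with the weak topology. For fixed data, $\hat\Sigma^\pi_m$ is a ratio of integrals of continuous functions of $\theta$, so it is continuous in $\pi$.

\subsection{Reduction to a one-sided test}\label{app:reduce}
The following device is due to Lai \cite{lai}. Let $\ARL(\tau)\ge e^b$, and let $T$ be a positive integer with $\alpha=2Te^{-b}<1$. Then some $\nu$ satisfies $\PP_\infty(\tau>\nu)>0$ and $\PP_\infty(\tau\le\nu+T\mid\tau>\nu)\le\alpha$. Otherwise $\PP_\infty(\tau>jT)\le(1-\alpha)^j$ for all $j$, and so $\ARL(\tau)\le T/\alpha<e^b$.

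Condition on $\{\tau>\nu\}$ and denote the first $\nu$ observations by $\omega$. Renumber the later observations as $x_1,x_2,\ldots$, and put $\sigma=\tau-\nu$. The variable $\omega$ is independent of these observations, and its law is the same under every hypothesis. Moreover,
\begin{equation}\label{eq:test}
\PP_\infty(\sigma\le T)\le2Te^{-b},\qquad 1\le\E_\theta\sigma\le\WADD_\theta(\tau)\quad\text{for all }\theta.
\end{equation}

\subsection{Plug-in and mixture likelihoods}
Fix a prior $\pi$. Let $\QQ$ be the law under which $\theta\sim\pi$ and the observations are i.i.d.\ $f_\theta$ given $\theta$. Let $q_j$ be the density of $x_1,\ldots,x_j$ under $\QQ$. Put
\[
\ell_j=\log\frac{q_j(x_1,\ldots,x_j)}{\prod_{i\le j}f_0(x_i)},\qquad\hat\ell_j=\hat\ell^\pi(x_1,\ldots,x_j).
\]
The next lemma rests on the fact that the updated posterior mean is a Stein kernel for the predictive law. As in pinning arguments \cite{montanari}, the total movement of the posterior is bounded, so most predictive laws are nearly normal.

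\begin{lemma}\label{lem:plug}
We have $\E_\QQ(\ell_j-\hat\ell_j)\ge0$ for all $j\ge1$. For $N\ge2$,
\[
\E_\QQ\max_{1\le j\le N}(\ell_j-\hat\ell_j)^+\le Cp\log N.
\]
\end{lemma}
\begin{proof}
The first claim holds because $e^{\hat\ell_j}\prod_{i\le j}f_0(x_i)$ is a probability density.

Let $\bar\Sigma_j=\E_\QQ[\Sigma\mid y_1,\ldots,y_j]$, let $q_j^\circ$ be the density of $y_1,\ldots,y_j$, and put
\[
\Lambda_j=\log\frac{q^\circ_j(y_1,\ldots,y_j)}{\prod_{i\le j}f(y_i;0,\bar\Sigma_{i-1})},\qquad\Lambda_0=0.
\]
Condition on $y_1,\ldots,y_j$ and let $A=\bar\Sigma_j^{-1/2}$. Then $z=Ay_{j+1}$ is a mixture of the laws $\mathcal N(0,\Gamma)$, where $\Gamma=A\Sigma A$ has conditional mean $I$. The divergence of its law from $f_0$ is the conditional mean of $\Lambda_{j+1}-\Lambda_j$.

Gaussian integration by parts, given $\Gamma$, shows that $\E[\Gamma\mid z]=A\bar\Sigma_{j+1}A$ is a Stein kernel for $z$. The quantity $s$ in the HSI inequality therefore satisfies
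\[
s_j\le B^2\,\E_\QQ\big[\|\bar\Sigma_{j+1}-\bar\Sigma_j\|_F^2\mid y_1,\ldots,y_j\big].
\]
Since $(\bar\Sigma_j)$ is a martingale with $\|\bar\Sigma_j\|_F^2\le B^2p$, we get $\sum_j\E_\QQ s_j\le B^4p$. Convexity of relative Fisher information gives $\mathcal I\le\E\tr(\Gamma-2I+\Gamma^{-1})\le B^2p$. The function $s\mapsto s\log(1+B^2p/s)$ is increasing and concave. The HSI inequality and Jensen's inequality now give
\begin{equation}\label{eq:hsi}
\E_\QQ\Lambda_N\le\sum_{j<N}\E_\QQ\Big[\frac{s_j}2\log\Big(1+\frac{B^2p}{s_j}\Big)\Big]\le\frac{B^4p}2\log(1+N).
\end{equation}

The process $e^{-\Lambda_j}$ is a martingale of mean one, so $\E_\QQ\Lambda_N^-\le1$. At the first $j\le N$ with $\Lambda_j>a$, the conditional probability that $\Lambda_N\le\Lambda_j-1$ is at most $1/e$. Hence $\QQ(\max_{j\le N}\Lambda_j>a)\le2\QQ(\Lambda_N>a-1)$. Integration over $a>0$ gives
\begin{equation}\label{eq:max}
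\E_\QQ\max_{0\le j\le N}\Lambda_j\le2(\E_\QQ\Lambda_N+2).
\end{equation}

Finally, the map $(x_1,\ldots,x_j)\mapsto(y_1,\ldots,y_{j-1},\sqrt j\,\bar x_j)$ is orthogonal. Under $\PP_\theta$, the last component is independent of the others and has density at most $(B/2\pi)^{p/2}=B^{p/2}f_0(0)$. Thus $q_j\le B^{p/2}f_0(0)\,q^\circ_{j-1}$, and the second expression for $\xi$ gives
\[
\ell_j-\hat\ell_j\le\Lambda_{j-1}+\tfrac p2\log(Bj)+\tfrac12\|x_1\|^2.
\]
The lemma follows from \eqref{eq:hsi} and \eqref{eq:max}.
\end{proof}

\begin{lemma}\label{lem:block}
Let $n,k\ge1$ and $m=n+k$. Put $v=(x_1,\ldots,x_n)$ and $u=(x_{n+1},\ldots,x_m)$. Every conditional density $g(u\mid v)$ satisfies
\[
\E_\QQ\log\frac{g(u\mid v)}{f_0^{\otimes k}(u)}\le k\,\bar\Delta_m(\pi)+Cp\log m.
\]
\end{lemma}
\begin{proof}
The left side is largest for $g=q_m/q_n$, when it equals $\E_\QQ(\ell_m-\ell_n)$. By Lemma~\ref{lem:plug}, this is at most $\sum_{j=n}^{m-1}\bar\Delta_j(\pi)+Cp\log m$. By \eqref{eq:bayes} and concavity of $\log\det$, the sequence $\bar\Delta_j(\pi)$ is nondecreasing.
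\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
In this appendix, constants may also depend on the bound on $n/p$ or $m/p$.

\subsection{The converse}
Put
\[
K=S+n\log b+p\log p=o(p^2),\qquad k=\lceil(p^2K)^{1/4}\rceil,\qquad m=n+k.
\]
Then $k=o(p)$, $\sqrt K=o(k)$ and $\log m=o(k)$. Fix $\varepsilon\in(0,1/4)$ and let $T=\lceil b/(\varepsilon^2p)\rceil$. Take $\sigma$ from \eqref{eq:test}, and put $w(\theta)=\E_\theta\sigma\in[1,\infty]$. We first prove that, uniformly over priors $\pi$,
\begin{equation}\label{eq:claim}
\int\frac b{w(\theta)}\dd\pi\le\bar\Delta_m(\pi)+C\varepsilon p+o(p).
\end{equation}

\emph{Step 1: reweighting the prior.} Let $\Theta_1=\{w\le\varepsilon T\}$ and $z=\int_{\Theta_1}w^{-1}\dd\pi$. Outside $\Theta_1$ we have $b/w\le\varepsilon p$, so it suffices to bound $zb$. If $z=0$, then \eqref{eq:claim} follows from Lemma~\ref{lem:block} with $g=f_0^{\otimes k}$. Otherwise, define a prior $\rho$ by $\mathrm d\rho=\one_{\Theta_1}(zw)^{-1}\dd\pi$. In Steps 2--4, $\QQ$ and $q_j$ refer to $\rho$. Markov's inequality gives $\QQ(\sigma\le T)\ge1-\varepsilon$.

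\emph{Step 2: the evidence held in memory.} Let $Z_t$ consist of $\omega$ and the contents of the detector's memory if $\sigma>t$. Let $Z_t$ be a fixed cemetery state otherwise. Let $a_t$ be the divergence between the laws of $Z_t$ under $\QQ$ and under $\PP_\infty$. Then $a_0=0$.

The state $Z_{t+1}$ is a function of $(Z_t,x_{t+1}\one\{\sigma>t\})$. Under $\PP_\infty$, the vector $x_{t+1}$ is independent of $Z_t$. Data processing and the chain rule give $a_{t+1}\le a_t+c_t$, where
\[
c_t=\E_\QQ\Big[\one\{\sigma>t\}\,D\big(\QQ(x_{t+1}\in\cdot\mid Z_t)\,\Vert\,f_0\big)\Big].
\]
The event $\{\sigma\le T\}$ is determined by $Z_T$. Data processing and \eqref{eq:test} therefore give
\begin{equation}\label{eq:need}
\sum_{t<T}c_t\ge a_T\ge(1-\varepsilon)(b-\log2T)-\log2.
\end{equation}
Each predictive law is a mixture of the $f_\theta$, so $c_t\le Cp$. We use this bound for $t<n$.

\emph{Step 3: removing the bits and the selection.} Let $n\le t<T$ and $u=(x_{t+1},\ldots,x_{t+k})$. Given $Z_t$, the components of $u$ have a common law. Divergence from a product measure is superadditive, so
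\begin{equation}\label{eq:super}
kc_t\le\E_\QQ\Big[\one\{\sigma>t\}\,D\big(\QQ(u\in\cdot\mid Z_t)\,\Vert\,f_0^{\otimes k}\big)\Big].
\end{equation}

Fix $\omega$. The retained indices are drawn from the at most $n$ indices held at the change point and the $t$ later ones. For large $p$, the pair (index set, word) thus takes at most $2^S(T+n+1)^n\le e^K$ values $a$. Let $E_a$ be the event that $\sigma>t$ and that this pair equals $a$. Choose a fixed set $I_a\subset\{1,\ldots,t\}$ of size $n$ that contains the post-change indices retained under $a$.

On $E_a$, the state $Z_t$ is a function of $(\omega,a,x_{I_a})$. By convexity, conditioning on this triple can only increase the right side of \eqref{eq:super}. Let $h_a(v,u)$ be the sub-probability density of $(x_{I_a},u)$ on $E_a$, given $\omega$, and let $h_a(v)$ be its marginal. Since $I_a$ is fixed, $h_a(v,u)\le q_m(v,u)$ almost everywhere. Hence
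\begin{equation}\label{eq:split}
\log\frac{h_a(v,u)}{h_a(v)f_0^{\otimes k}(u)}\le F(v,u)+\log\frac{q_n(v)}{h_a(v)},\qquad
F(v,u)=\log\frac{q_m(v,u)}{q_n(v)f_0^{\otimes k}(u)}.
\end{equation}
By the log-sum inequality, the last term contributes
\begin{equation}\label{eq:entropy}
\sum_a\int h_a(v)\log\frac{q_n(v)}{h_a(v)}\dd v\le\sum_a\QQ(E_a\mid\omega)\log\frac1{\QQ(E_a\mid\omega)}\le K+1.
\end{equation}

\emph{Step 4: concentration.} Let $\kappa(\theta)$ be the mean of $F$ at $m$ independent observations from $f_\theta$. The gradient of $\log q_j$ in $x_i$ is a posterior average of $-\Sigma^{-1}(x_i-\mu)$, so its norm is at most $B(\|x_i\|+\sqrt{Bp})$. Under $\PP_\theta$, write $x_i=\mu+\Sigma^{1/2}\zeta_i$ with $\zeta$ standard normal in $\RR^{mp}$. Then $\|\nabla_\zeta F\|^2\le C(\|\zeta\|^2+mp)$. The Maurey-Pisier inequality gives
\[
\E_\theta e^{\lambda(F-\kappa(\theta))}\le e^{C\lambda^2mp},\qquad0\le\lambda\le c.
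\]
Taking $\lambda=\sqrt K/p$, which tends to zero, we obtain
\[
\E_\theta\max_a\big(F(x_{I_a},u)-\kappa(\theta)\big)^+\le\lambda^{-1}(K+1+C\lambda^2mp)\le Cp\sqrt K.
\]
Combine this with \eqref{eq:super}--\eqref{eq:entropy}, and average over $\omega$ and $\theta$. The result is
\[
kc_t\le\int\PP_\theta(\sigma>t)\,\kappa(\theta)^+\dd\rho+Cp\sqrt K.
\]
We sum over $t$, using $\sum_{t\ge0}\PP_\theta(\sigma>t)=w(\theta)$ and the definition of $\rho$:
\[
\sum_{t<T}c_t\le\frac1{zk}\int\kappa^+\dd\pi+Cnp+\frac{CTp\sqrt K}k.
\]
The last two terms are $o(b)$. Together with \eqref{eq:need}, this gives
\begin{equation}\label{eq:zb}
(1-\varepsilon-o(1))\,zb\le\frac1k\int\kappa^+\dd\pi.
\end{equation}

\emph{Step 5: passing to a plug-in score.} The conditional density $g=\frac12(1+e^F)f_0^{\otimes k}$ satisfies $\E_\theta\log(g/f_0^{\otimes k})\ge\kappa(\theta)^+-\log2$. Lemma~\ref{lem:block}, applied with the original prior $\pi$, therefore bounds the right side of \eqref{eq:zb} by $\bar\Delta_m(\pi)+o(p)$. Since $\bar\Delta_m(\pi)\le Cp$, this proves \eqref{eq:claim}.

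\emph{Step 6: one prior for all parameters.} Let
\[
\varphi(\pi,\pi')=\int\big[b/w(\theta)-\Delta_\theta(\hat\Sigma^\pi_m)\big]\dd\pi'(\theta).
\]
This function is affine in $\pi'$. It is continuous in $\pi$ by \eqref{eq:drift} and bounded convergence. By \eqref{eq:claim}, it is at most $C\varepsilon p+o(p)$ on the diagonal. Fan's inequality gives a prior $\pi$ for which the same bound holds for all $\pi'$. Take $\pi'$ to be a point mass and use $w(\theta)\le\WADD_\theta(\tau)$. Since $m$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$ slowly with $p$. This proves part 1.

For a detector that retains the latest $n$ observations, the index set in Step 3 is fixed. The term $n\log b$ can then be omitted from $K$, which justifies Remark 1.

\subsection{The performance of WLCuSum}
Write $\xi_t$ for the score at time $t$. Let $U_m=0$ and $U_t=(1+U_{t-1})e^{\xi_t}$. Under $\PP_\infty$, the process $U_t-(t-m)$ is a martingale, and $U_{\hat\tau}\ge e^b$ when $\hat\tau$ is finite. Optional stopping gives $\ARL(\hat\tau)\ge e^b$.

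Fix $\varepsilon\in(0,1)$. It suffices to treat $\Delta=\Delta_\theta(\hat\Sigma)\ge\varepsilon p$. Put $T=\lceil(1+\varepsilon)b/(\Delta-1)\rceil$, and divide the post-change observations into blocks of length $m+T$. The last $T$ scores of a block depend only on that block. They are $m$-dependent, with mean $\Delta$ and second moment at most $Cp^2$.

If these scores sum to at least $b+T$, the procedure stops by the end of the block, whatever its earlier state. By Chebyshev's inequality, this fails with probability at most $CTmp^2/(\varepsilon b)^2=o(1)$. The blocks are independent, so $\WADD_\theta(\hat\tau)\le(1+o(1))(m+T)$. Since $\Delta\le Cp$, we have $m=o(T)$. Letting $\varepsilon\to0$ proves part 2.\qed

\section{Proof of Theorem~\ref{thm:orbit}}
Let $\pi$ be the Haar prior on the orbit. Write $r^{-1}\sum_{j\le r}y_jy_j^\top=U\operatorname{diag}(\lambda_i)U^\top$ and $\Gamma=U^\top\Sigma U$. If $p/r\to\gamma\ne1$, the empirical law of the $\lambda_i$ converges to $G$ \cite{mp}, and $G$ has a continuous density away from $0$ \cite{sc}. Ledoit and P\'ech\'e \cite[Thm.~1.4 of the arXiv version]{lp} proved that, almost surely,
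\begin{equation}\label{eq:lp}
\frac1p\sum_i\Gamma_{ii}\one\{\lambda_i\le x\}\to\int_{(-\infty,x]}\delta^*\dd G\qquad(x\ne0).
\end{equation}
This controls averages over spectral intervals. We must also exclude a gain from oscillations of the posterior mean at finer scales.

\begin{lemma}\label{lem:haar}
Let $\bar\Sigma_r=\E_\pi[\Sigma\mid y_1,\ldots,y_r]$. If $p/r\to\gamma\in(0,\infty)\setminus\{1\}$, then $p^{-1}\E_\pi\log\det\bar\Sigma_r\to\int\log\delta^*\dd G$. If $r=o(p)$, the limit is $\log\int t\dd H$.
\end{lemma}
\begin{proof}
With respect to the invariant measure on its orbit, $\Gamma$ has posterior density proportional to $\exp\{-\frac r2\sum_i\lambda_i(\Gamma^{-1})_{ii}\}$. This density is invariant under coordinate sign changes. Hence $\bar\Sigma_r=U\operatorname{diag}(d_i)U^\top$, where $d_i=\E[\Gamma_{ii}\mid y]\in[B^{-1},B]$.

Conjugate $\Gamma$ by a rotation in the $(i,j)$ coordinate plane. At angle zero, the derivatives of $\Gamma_{ij}$, $(\Gamma^{-1})_{ii}$ and $(\Gamma^{-1})_{jj}$ are $\Gamma_{jj}-\Gamma_{ii}$, $2(\Gamma^{-1})_{ij}$ and $-2(\Gamma^{-1})_{ij}$. The integral of $\Gamma_{ij}$ times the posterior density is unchanged by this substitution. Differentiating it gives
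\begin{equation}\label{eq:rot}
d_j-d_i=r(\lambda_i-\lambda_j)\,\E\big[\Gamma_{ij}(\Gamma^{-1})_{ij}\mid y\big].
\end{equation}
In particular, the $d_i$ with $\lambda_i=0$ are all equal. Since $\sum_id_i=\tr\Sigma_p$, the case $r=o(p)$ follows.

Now let $p/r\to\gamma$, and let $\varpi_p$ be the empirical law of the pairs $(\lambda_i,d_i)$. The Cauchy-Schwarz inequality gives $\sum_j|\Gamma_{ij}(\Gamma^{-1})_{ij}|\le B^2$. By \eqref{eq:rot}, for every $\eta>0$,
\begin{equation}\label{eq:osc}
\iint\frac{|d-d'|}{|\lambda-\lambda'|+\eta}\dd\varpi_p(\lambda,d)\dd\varpi_p(\lambda',d')\le\frac{B^2r}p.
\end{equation}
The left side of \eqref{eq:lp} is bounded. Taking conditional expectations shows that \eqref{eq:lp} holds in probability with $d_i$ in place of $\Gamma_{ii}$. Every subsequence thus has a further subsequence along which, almost surely, this holds for all rational $x\ne0$ and the first marginal of $\varpi_p$ tends to $G$.

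Let $\varpi$ be a weak limit point along such a realization. Its first marginal is $G$, and $\E_\varpi[d\mid\lambda]=\delta^*(\lambda)$. Put $e(\lambda)=\min_c\E_\varpi[|d-c|\mid\lambda]$. Passing to the limit in \eqref{eq:osc} gives
\[
\int e(\lambda)\int\frac{\mathrm dG(\lambda')}{|\lambda-\lambda'|+\eta}\dd G(\lambda)\le\frac{B^2}\gamma.
\]
As $\eta\downarrow0$, the inner integral diverges at an atom of $G$ and at every point of positive density. It therefore diverges $G$-almost everywhere. Thus $e=0$, so $d=\delta^*(\lambda)$ holds $\varpi$-almost surely. It follows that $p^{-1}\sum_i\log d_i\to\int\log\delta^*\dd G$ in probability. Boundedness gives convergence in mean.
\end{proof}

We have $V_m\le\bar\Delta_m(\pi)/p$. The window $m=n+k$ in Theorem~\ref{thm:main} tends to infinity and satisfies $m/p=n/p+o(1)$. The upper bounds in both parts now follow from \eqref{eq:minimax}, \eqref{eq:bayes} and Lemma~\ref{lem:haar} with $r=m-1$.

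For the lower bound, take $r$ and $h$ from Definition~\ref{def:split}. Given $y_1,\ldots,y_r$, the unclipped value of $\hat d_i$ has law $\Gamma_{ii}\chi^2_h/h$ under $\PP_\theta$. Hence $\E_\theta|\hat d_i-\Gamma_{ii}|\le B\sqrt{2/h}$, and uniformly in $\theta$,
\[
\E_\theta\big[\tr(\Sigma\hat\Sigma^{-1})+\log\det\hat\Sigma\big]=p+\E_\theta\sum_i\log\Gamma_{ii}+o(p).
\]
Replace the $\Gamma_{ii}$ with $\lambda_i=0$ by their average, which can only increase the sum. The nonzero $\lambda_i$ are almost surely simple, so the mean of the new sum is the same for every $\theta$ in the orbit. It therefore equals its $\pi$-average, which is at most $\E_\pi\sum_i\log d_i$ by Jensen's inequality. Lemma~\ref{lem:haar} and \eqref{eq:drift} give $\inf_\theta\Delta_\theta(\hat\Sigma)/p\ge D_\infty-\mathcal D^*_\infty-o(1)$. Part 2 of Theorem~\ref{thm:main} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:free}}
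Here constants may depend on $B,D_0,\beta$, and $p$ is large. Under $\PP_\infty$, the process $\sum_{s<t}\exp\hat\ell^\pi(x_{s+1},\ldots,x_t)-t$ is a martingale. Optional stopping gives $\ARL(\tau_N^\pi)\ge e^b$ for all $\pi$ and $N$.

Choose $C_1$ so that $\log(f_\theta/f_0)$ has mean and variance at most $C_1p$ under $f_\theta$. Let $m_0=\lfloor b/(4C_1p)\rfloor$, so that $m_0\ge cp$.

\emph{Step 1: a reference density with drift of order $p$.} The bound $D(\theta)\ge D_0p$ implies $\|\mu\|^2+\|\Sigma-I\|_F^2\ge4c_1p$ for some $c_1>0$. Let $A=(m_0-1)^{-1}\sum_{j<m_0}y_jy_j^\top-I$. The standard tail bound for the norm of a Gaussian matrix gives a constant $L\ge1$ with $\PP_\theta(\|A\|>L)\le e^{-cm_0}$. Put $\eta=\min\{1/(2L),c_1/L^2\}$ and $c_0=\eta c_1/4$. Let $\mathcal G$ be the event that
\[
\|A\|\le L,\qquad\tr[A(\Sigma-I)]\ge\|\Sigma-I\|_F^2-c_1p,\qquad\|\bar x_{m_0}-\mu\|^2\le\eta c_1p/2.
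\]
The trace has mean $\|\Sigma-I\|_F^2$ and variance at most $Cp/m_0$. Also $\E_\theta\|\bar x_{m_0}-\mu\|^2\le Bp/m_0$. Hence $\PP_\theta(\mathcal G^c)\le C/m_0$.

Let $g=f(\cdot;\bar x_{m_0},(I-\eta A)^{-1})$ if $\|A\|\le L$, and let $g=f_0$ otherwise. On $\mathcal G$, the variable $\log(g/f_0)(x)$ at a fresh $x\sim f_\theta$ has variance at most $Cp$. Its mean is
\[
\tfrac12\big[\|\mu\|^2+\eta\tr(A\Sigma)+\log\det(I-\eta A)-(\mu-\bar x_{m_0})^\top(I-\eta A)(\mu-\bar x_{m_0})\big]\ge2c_0p,
\]
where we used $\log\det(I-\eta A)\ge-\eta\tr A-\eta^2L^2p$.

\emph{Step 2: the benchmark.} Let $N_0=m_0+\lceil b/(c_0p)\rceil$ and $N=2N_0$, so that $m_0\asymp N\asymp b/p$. Take $\sigma$ from \eqref{eq:test} with $T=N$, and put $\bar\sigma=\min\{\max\{\sigma,m_0\},N_0\}$.

Under $\PP_\theta$, the log-likelihood ratio of the first $m_0$ observations has mean and variance at most $b/4$. Splitting according to whether it exceeds $b/2$ gives
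\[
\PP_\theta(\sigma\le m_0)\le4/b+2Ne^{-b/2}\le C/N.
\]
Consequently,
\begin{equation}\label{eq:bench}
\E_\theta\bar\sigma\le\WADD_\theta(\tau)+C.
\end{equation}
Let $T^\pi$ be the first $j\le N$ with $\hat\ell^\pi(x_1,\ldots,x_j)\ge b$, and let $T^\pi=N+1$ if there is none. We show that every prior $\pi$, with its mixture $\QQ$, satisfies
\begin{equation}\label{eq:late}
\E_\QQ(T^\pi-\bar\sigma)^+\le C\log N.
\end{equation}

\emph{Step 3: growth of the mixture likelihood.} Let $s\in[m_0,N_0]$ be a stopping time of $(\omega,x_1,x_2,\ldots)$. We claim that there is $W_s\ge0$ with $\E_\QQ[W_s\one_{\mathcal G}]\le C$ such that, on $\mathcal G$,
\begin{equation}\label{eq:grow}
\ell_{s+j}\ge\ell_s+c_0pj-W_s\qquad\text{for all }j\ge0.
\end{equation}
Let $X_j=\sum_{i\le j}\log(g/f_0)(x_{s+i})$. The process $\exp\{X_j-\ell_{s+j}+\ell_s\}$ is a $\QQ$-martingale of mean one in the filtration of the observations. By the maximal inequality, the supremum of its logarithm has mean at most $1$. Next, condition on $\theta$ and on the past at time $s$. On $\mathcal G$, Step 1 and Kingman's bound show that $\sup_j(c_0pj-X_j)$ has mean at most $C$. The sum of these two suprema serves as $W_s$.

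\emph{Step 4: the level reached at $\bar\sigma$.} A change of measure and \eqref{eq:test} give
\[
\QQ(\sigma\le N,\ \ell_\sigma\le b-\log2N-a)\le e^{-a},\qquad a\ge0.
\]
On $\mathcal G\cap\{\sigma>N_0\}$, inequality \eqref{eq:grow} with $s=m_0$ gives $\ell_{\bar\sigma}\ge b-\ell_{m_0}^--W_{m_0}$. Here $\E_\QQ\ell_{m_0}^-\le\E_\QQ e^{-\ell_{m_0}}=1$. With $\mathcal G'=\mathcal G\cap\{\sigma\ge m_0\}$, the two cases give
\[
\E_\QQ\big[\one_{\mathcal G'}(b-\ell_{\bar\sigma})^+\big]\le\log2N+C.
\]
Let $Z=\max_{j\le N}(\ell_j-\hat\ell_j)^+$. On $\mathcal G'$, inequality \eqref{eq:grow} with $s=\bar\sigma$ gives
\[
T^\pi\le\bar\sigma+\Big\lceil\frac{(b-\ell_{\bar\sigma})^++W_{\bar\sigma}+Z}{c_0p}\Big\rceil.
\]
This bound also holds when its right side exceeds $N$, because $T^\pi\le N+1$. Lemma~\ref{lem:plug} gives $\E_\QQ Z\le Cp\log N$. The complement of $\mathcal G'$ has probability at most $C/N$, so it contributes at most $C$. This proves \eqref{eq:late}.

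\emph{Step 5: one prior for all parameters.} For fixed data, each set $\{\pi:T^\pi>j\}$ is open. By Fatou's lemma, $\varphi(\pi,\pi')=\int\E_\theta(T^\pi-\bar\sigma)^+\dd\pi'$ is lower semicontinuous in $\pi$. Fan's inequality and \eqref{eq:late} give a prior $\pi$ with
\[
\E_\theta(T^\pi-\bar\sigma)^+\le\Upsilon:=C\log N\qquad\text{for all }\theta\in\Theta.
\]
Since $\bar\sigma\le N_0$, it follows that $\PP_\theta(T^\pi>N)\le\Upsilon/N_0\le1/2$.

Apply $T^\pi$ to consecutive blocks of $N$ post-change observations. The rule $\tau_N^\pi$ stops no later than the first threshold crossing among these independent trials, whatever the pre-change data. Therefore
\[
\WADD_\theta(\tau^\pi_N)\le\frac{\E_\theta\min\{T^\pi,N\}}{\PP_\theta(T^\pi\le N)}\le(\E_\theta\bar\sigma+\Upsilon)\Big(1+\frac{2\Upsilon}{N_0}\Big)\le\E_\theta\bar\sigma+4\Upsilon.
\]
The theorem follows from \eqref{eq:bench}.\qed

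\end{document}
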